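# The Limits of Deterministic Robust Set Reconciliation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In robust set reconciliation, Alice and Bob each hold $n$ points of $[\Delta]^d$. Bob must bring his set close to Alice's in earth mover's distance, competing with the best relocation of $k$ of his points. Published protocols are randomized and lose a factor of $O(d)$ or $O(\log n)$. We study how small this factor can be without randomness.

For $n\ge4k$ and $\Delta\ge kn$, every fixed ratio below 2 requires $\Omega(n)$ bits, in any number of rounds. The same holds below 3 if $k\ge2$ and Bob may relocate only $k$ points. A single deterministic message of $k^2(d\log(n\Delta)/\varepsilon)^{O(1)}$ bits comes within $\varepsilon$ of the bound 3 for every dimension and every $\ell_p$ norm, and within $\varepsilon$ of the bound 2 on the line. These protocols are not time-efficient.

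Our message is nonlinear, and for $p>2$ this is unavoidable. With $k=d$ and suitable $n=\Delta=d^{\Theta(\log d)}$, a deterministic linear sketch needs $d^{\Omega(\log d)}$ bits even for ratio $d^{1/2-1/p-\delta}$, for any fixed $\delta>0$.

## 1. INTRODUCTION

Two replicas of a data set can be synchronized at a cost that depends mainly on how much they differ. When elements are compared by equality, no randomness is needed: Alice sends a few evaluations of the characteristic polynomial of her set [10]. This message is also a *linear sketch*, meaning that each element contributes one term in a fixed abelian group. Such a sketch can be updated under insertions and deletions, and merged across machines.

Chen, Konrad, Yi, Yu and Zhang [4] introduced a version of the problem for numerical data, in which a few points differ substantially and all the others may be slightly perturbed. Using a randomly shifted quadtree, they obtained approximation ratio $O(d)$ with communication linear in the number of large differences.

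### 1.1 Motivation

The random shift in [4] keeps small perturbations from crossing too many cell boundaries. This protection is lost if the data depend on the shift, as may happen when a sketch is reused on data that it has already helped to repair. We therefore ask for a guarantee on all inputs. What is the best ratio then, and can the message be linear, as in the exact problem?

The lower bound of [4] does not answer these questions. It fixes the logarithmic factors in the message length, and excludes no ratio once polynomial factors in $k$, $d$ and $\log\Delta$ are allowed.

### 1.2 Problem Definition

Let $V=[\Delta]^d$, where $[\Delta]=\{0,\dots,\Delta-1\}$ and $\Delta\ge2$. Distances are measured in an $\ell_p$ norm, $1\le p\le\infty$. As in [4], the inputs $S_A,S_B$ are bags of $n$ points. We regard them as vectors in $\mathbb Z^V$.

A *dipole* is a vector $\delta_a-\delta_b$, and its length is $\|a-b\|_p$. It is a *unit dipole* if $\|a-b\|_1=1$. A vector is *$k$-sparse* if it is a sum of at most $k$ dipoles. For $y\in\mathbb Z^V$ with sum zero, let $\|y\|$ be the least total length of dipoles that add up to $y$. Thus $\mathrm{EMD}(S_A,S_B)=\|S_A-S_B\|$. For a function $F$ on points we write $F(y)=\sum_xy(x)F(x)$. By Kantorovich duality, $\|y\|$ is the maximum of $F(y)$ over 1-Lipschitz $F:\mathbb R^d\to\mathbb R$.

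Let $\mathrm{EMD}_k(S_A,S_B)$ be the least distance attainable by relocating at most $k$ of Bob's points. Then

$$\mathrm{EMD}_k(S_A,S_B)=\min\{\|z\|:\ S_A-S_B=s+z,\ s\text{ is }k\text{-sparse}\},\tag{1}$$

and some minimizer has $S_B+s\ge0$. To see this, decompose the dipoles of $s$ and $z$ into cycles and paths from $S_B$ to $S_A$. At most $k$ paths use a dipole of $s$, and we relocate their starting points to their ends.

**Definition 1** *A deterministic protocol has* ratio $C$ *if, on every input, Bob outputs a bag $S_B'$ of $n$ points with $\mathrm{EMD}(S_A,S_B')\le C\cdot\mathrm{EMD}_k(S_A,S_B)$. It is* proper *if he always relocates at most $k$ points.*

As in the protocols of [4, 11], the inserted points need not belong to $S_A$.

**Definition 2** *A protocol is* linear *if its only message is $\sum_{x\in S_A}\varphi(x)$, for a fixed map $\varphi$ from $V$ to a finite abelian group $\mathcal G$. Its cost is $\lceil\log_2|\mathcal G|\rceil$ bits. Bob's decoding is unrestricted.*

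This covers any combination of counters, XOR sums and modular checksums of the points.

### 1.3 Our Contributions

1. **Two barriers.** Let $n\ge4k$ and $\Delta\ge kn$. A deterministic protocol with ratio $2-\varepsilon$ needs $\Omega(\varepsilon^6n)$ bits. For $k\ge2$, so does a proper one with ratio $3-\varepsilon$. Both bounds hold in every dimension and allow any number of rounds (Theorem 3).

2. **Matching ratios.** One deterministic message of $k^2(d\log(n\Delta)/\varepsilon)^{O(1)}$ bits gives a proper protocol with ratio $3+\varepsilon$, for all $d$ and $p$ (Theorem 1). For $d=1$, an improper protocol reaches $2+\varepsilon$ (Theorem 2). So for fixed $d$, fixed $k\ge2$ and $\Delta=kn$, the cost of proper reconciliation drops from $\Omega(n)$ to $\mathrm{polylog}\,n$ as the ratio passes 3.

3. **A barrier for linear sketches.** Fix $p>2$ and $\delta>0$. No deterministic linear protocol of cost $\mathrm{poly}(k,d,\log n,\log\Delta)$ achieves ratio $d^{1/2-1/p-\delta}$ for all parameters (Theorem 4 and Corollary 1). Linearity thus costs a power of the dimension in the ratio.

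The lower bounds do not apply to randomized protocols. The upper bounds concern communication only, and their messages are longer than those of [4]. For improper protocols with $d\ge2$, we locate the best ratio only between 2 and 3.

### 1.4 Related Work

Mitzenmacher and Morgan [11] obtained ratio $O(\log n)$ for $\ell_1$ and $\ell_2$ with a randomized linear sketch based on locality sensitive hashing. They asked what is possible without a bound on running time. We know of no published constant ratio in unbounded dimension, and of no earlier deterministic guarantee for this problem. Sparse recovery of nonnegative vectors under the planar EMD is a related problem [1, 6], for which Indyk and Price [6] gave deterministic schemes.

The constants 2 and 3 also occur in density estimation. Chan et al. [3] proved that 2 is necessary for learning histograms. Bousquet, Kane and Moran [2] showed that 3 and 2 are optimal for proper and improper hypothesis selection. These are sampling results, but our first construction borrows their contrast between flat and spiky functions. Our decoder follows the minimum distance principle of Yatracos [15].

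Podolskii and Sluch [12] separated deterministic one-way communication from parity sketches, using a specially constructed partial function. Our separation is for an existing problem and holds against all finite abelian groups.

Several tools are adapted from elsewhere. Lemma 1 is a version of the Gaussian rounding of Karger, Motwani and Sudan [7]. The projection in Section 2.4 is modeled on the deformation theorem of Federer and Fleming [5]. Lemma 6 uses Bogolyubov's convolution argument (see [13]), and the smoothing that follows it is in the spirit of metric cotype [9].

## 2. THE ALGORITHM

### 2.1 Coloring by Gaussian Peaks

Alice's message will consist of colors assigned to her bag. The following lemma supplies the colorings. Write $\langle t\rangle$ for the distance from $t$ to the nearest integer.

**Lemma 1** *Let $Y=-Y$ be a set of vectors, each the sum of a $2k$-sparse vector and at most $M$ unit dipoles. Let $0<\kappa\le1$. Suppose that a random function $f:V\to\mathbb R/\mathbb Z$ satisfies*

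$$\mathbb E\langle f(e)\rangle^2\le\sigma^2\ \text{ for every unit dipole }e,\qquad \mathbb E\cos2\pi f(y)\le1-\kappa\ \text{ for every }y\in Y.$$

*Then the $n$-point bags can be colored so that bags differing by an element of $Y$ get different colors, and a color takes*

$$O\big(\kappa^{-2}(k+\sigma^2M^2)\log|V|+\log n\big)\text{ bits.}$$

PROOF. Let $G$ be the centered Gaussian process on $\mathbb Z^V$ with covariance $\mathbb E\,G(X)G(X')=\mathbb E\cos2\pi f(X-X')$. It exists because this is the real Gram matrix of the random variables $e^{2\pi if(X)}$. Call a bag $X$ a *peak* if $G(X)>G(X+y)$ for all $y\in Y$. No two peaks differ by an element of $Y$. We bound from below the probability that a fixed $X$ is a peak.

For each unit dipole $e$, let $f_e\in[-\frac12,\frac12]$ represent $f(e)$. Take centered jointly Gaussian variables $g_e$ with $\mathbb Eg_eg_{e'}=\mathbb Ef_ef_{e'}$. Independently, take a standard Gaussian $\zeta_s$ for each $2k$-sparse $s$. For a list $E$ of at most $M$ unit dipoles, compare the processes

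$$G\Big(X+s+\sum_{e\in E}e\Big)\qquad\text{and}\qquad\sqrt2\,\zeta_s+2\pi\sum_{e\in E}g_e,$$

both indexed by $(s,E)$. The mean square increments of the second are at least those of the first. For equal $s$ this follows from $|e^{ia}-e^{ib}|\le|a-b|$. For different $s$, the first is at most 4 and the second is at least 4.

The Sudakov–Fernique inequality [14] states that, under this condition, the second process has at least the expected maximum of the first. There are at most $|V|^{4k}$ vectors $s$ and $2d|V|$ unit dipoles. Hence

$$\mathbb E\max_{y\in Y\cup\{0\}}G(X+y)\le W,\qquad\text{where }1\le W=O\Big((\sqrt k+\sigma M)\sqrt{\log|V|}\Big).$$

Write $G(X+y)=c_yG(X)+G'(y)$, where $G'$ is independent of $G(X)$. Then $G'(0)=0$, and $c_y\le1-\kappa$ for $y\in Y$. Jensen's inequality gives $\mathbb E\max G'\le W$. Since $\max G'\ge0$, we have $\max G'\le2W$ with probability at least $1/2$. If also $G(X)>2W/\kappa$, then $X$ is a peak. So every bag is a peak with probability at least $q=\exp(-O(W^2/\kappa^2))$.

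There are at most $|V|^n$ bags. By a union bound, some list of $\lceil(n\ln|V|+1)/q\rceil$ realizations of $G$ makes each bag a peak at least once. Fix this list, and color each bag by the first realization in which it is a peak. □

### 2.2 The Encoding Algorithm

Fix $0<\varepsilon\le1/20$. For $T=1,2,4,\dots$, up to the first power of two that is at least $2nd\Delta$, define

$$Y_T=\{s+z:\ s\text{ is }2k\text{-sparse},\ \|z\|\le T,\ \|s\|>\|z\|+12\varepsilon T\}.$$

For each $T$, the parties agree in advance on a coloring, with as few colors as possible, in which bags differing by an element of $Y_T$ get different colors. Alice sends all the colors of $S_A$.

Suppose that $X$ and $X'$ have the same message, and that $X-X'=s+z$, where $s$ is $2k$-sparse and $\|z\|\le2nd\Delta$. Then

$$\|s\|\le(1+24\varepsilon)\|z\|.\tag{2}$$

For $z\ne0$, use the level with $\|z\|\le T<2\|z\|$. For $z=0$, the level $T=1$ gives $\|s\|<1$, so $s=0$.

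### 2.3 The Decoding Algorithm

Among the bags that produce Alice's message, Bob finds an $X$ minimizing $\mathrm{EMD}_k(X,S_B)$. He writes $X-S_B=s'+z'$ optimally in (1), with $S_B+s'\ge0$, and outputs $S_B+s'$.

Let $S_A-S_B=s+z$ be optimal in (1), and put $\mathrm{OPT}=\|z\|$. Since $S_A$ is one of Bob's candidates, $\|z'\|\le\mathrm{OPT}$. Applying (2) to $S_A-X=(s-s')+(z-z')$ gives

$$\|S_A-S_B-s'\|\le\mathrm{OPT}+(1+24\varepsilon)(\mathrm{OPT}+\|z'\|)\le(3+48\varepsilon)\,\mathrm{OPT}.\tag{3}$$

### 2.4 Analysis

It remains to show that the message is short, by constructing the function $f$ of Lemma 1 for $Y_T$. There are two difficulties.

1. Suppose we hash the cells of a randomly shifted grid of side $w$. A unit dipole is cut with probability $1/w$, so $\sigma^2$ is about $1/w$. We need about $1/w^2$.
2. Smoothing the cell boundaries gives $1/w^2$. However, cheap noise can then spread the effect of a relocated point over exponentially many cells, where it becomes invisible.

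We handle both by also measuring, modulo 1, the flow between adjacent cells. Spreading a point creates fractional flows, which this measurement detects. If all flows are nearly integral, we round them and obtain a cheap transport plan for $s$.

**Projection to the grid graph.** Set

$$w=\frac{\varepsilon^2T}{kd^3},\qquad\eta=\frac{\varepsilon}{d^2},\qquad u(x)=\frac xw+\xi,$$

where $\xi$ is uniform in $[0,1)^d$. For $u\in\mathbb R^d$, let $m_i$ be a nearest element of $\mathbb Z+\frac12$ to $u_i$, and put

$$r_i=|u_i-m_i|,\qquad b_i=\min\Big(\eta,\min_{j\ne i}r_j\Big),\qquad\Pi_i(u)=m_i+\frac{u_i-m_i}{2\max(r_i,b_i)}.$$

The map $\Pi$ is defined and locally Lipschitz except where two of the $r_i$ vanish. That set has codimension two, so the image under $u$ of any fixed segment avoids it almost surely.

The coordinate $\Pi_i(u)$ is the integer nearest to $u_i$ unless $r_i<b_i$, which holds for at most one $i$. Thus $\Pi$ maps into the edges of the grid graph on $\mathbb Z^d$. We call $\Pi(u(x))$ the *projection* of $x$.

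**Example:** In the plane, $\Pi$ sends everything outside thin strips around the cell walls to the cell centers. A small loop around a corner shared by four cells is sent to the square through their centers.

**Lemma 2** *At $u=u(x)$, we have $\mathbb E|\partial_i\Pi_i|=1$ and $\mathbb E|\partial_j\Pi_i|\le\eta$ for $j\ne i$. If $\Lambda$ is the length of the projection of an axis-parallel segment of length 1, then*

$$\mathbb E\min(1,\Lambda)^2=O\big(\log(2+w)/(\eta w)^2\big).$$

PROOF. The $r_i$ are independent and uniform in $[0,\frac12]$. Almost everywhere, $\partial_i\Pi_i=\mathbf 1[r_i<b_i]/(2b_i)$, which has mean 1. For $j\ne i$, the derivative $\partial_j\Pi_i$ vanishes unless $r_i<r_j=b_i<\eta$, and then has absolute value $r_i/(2r_j^2)$. Its mean absolute value is at most

$$\int_0^\eta\!\int_0^{r_j}\frac{r_i}{2r_j^2}\cdot4\,dr_i\,dr_j=\eta.$$

Let $a=1/w$, and let $r$ be the second smallest $r_i$ at the start of the segment, with $r=\infty$ if $d=1$. If $r\ge2a$, the second smallest value stays at least $r/2$ along the segment. The formulas above then give $\Lambda\le a/(2\eta)+a/r$. So in all cases

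$$\min(1,\Lambda)\le a/(2\eta)+\min(1,2a/r).$$

Since $\Pr[r\le t]\le2d^2t^2$,

$$\mathbb E\min(1,2a/r)^2\le\int_0^1\min(1,8d^2a^2/t)\,dt=O\big(d^2a^2\log(2+w)\big).$$

The claim follows from $d\le1/\eta$. □

**The random function.** Orient the edges of the grid graph. Independently, give each vertex $c$ a uniform $\beta_c\in[0,1]$ and each edge $e$ a uniform $\alpha_e\in\{0,1\}$. If $x$ projects to the point at fraction $\theta$ along $e=(c,c')$, define

$$f(x)=(1-\theta)\beta_c+\theta\beta_{c'}+\theta\alpha_e\pmod1.$$

Modulo 1, this expression is continuous on the graph and has slope at most 2. By Lemma 2, we may take $\sigma^2=O(\log(2+w)/(\eta w)^2)$.

**Lemma 3** *For every $y\in Y_T$, $\ \mathbb E\cos2\pi f(y)\le1-\varepsilon^3/(2d^2)$.*

PROOF. For fixed $\xi$, collect coefficients to write

$$f(y)=\sum_c\beta_c\tau_c+\sum_e\alpha_e\theta_e\pmod1,\qquad\tau_c\in\mathbb R,\quad\theta_e\in\mathbb R/\mathbb Z.$$

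Put $\gamma=\varepsilon/d$. Call $\xi$ *quiet* if all $|\tau_c|<1/4$ and all $\langle\theta_e\rangle<\gamma$.

If $\xi$ is not quiet, then $\langle f(y)\rangle\ge\gamma/2$ with probability at least $1/2$ over $\alpha,\beta$. Indeed, if $\langle\theta_e\rangle\ge\gamma$, one of the two values of $\alpha_e$ achieves this. If $|\tau_c|\ge1/4$, then $\beta_c\tau_c$ lands in a given arc of length $\gamma$ with probability at most $5\gamma$. Since $1-\cos2\pi t\ge8\langle t\rangle^2$, it suffices to show that $\xi$ is not quiet with probability at least $\varepsilon/2$.

*A smooth potential.* Write $y=s+z$ as in the definition of $Y_T$. Take a 1-Lipschitz $F_0$ with $F_0(s)=\|s\|$. Let $F(x)$ be its average over $x+[-R,R]^d$, where $R=d^2w/\varepsilon$. Then $F$ is 1-Lipschitz and $|F-F_0|\le dR=\varepsilon T/k$. Also

$$F(s)\ge\|s\|-4\varepsilon T,\qquad|\partial_iF(x)-\partial_iF(x')|\le\|x-x'\|_1/R.$$

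The second bound holds because $|\partial_iF_0|\le1$, and the two averaging densities are at $L_1$ distance at most $\|x-x'\|_1/R$.

Place each vertex $c$ at $w(c-\xi)$, and let $\omega_e\le w$ be the absolute difference of $F$ across $e$. If $x$ projects to the interior of an edge $e$ in direction $i$, all of $e$ lies within $\ell_1$ distance $dw$ of $x$. Hence

$$\omega_e\le w\big(|\partial_iF(x)|+\varepsilon/d\big).$$

*The cost of the noise.* Represent $z$ by directed segments of total length $\|z\|$, and project them. Let $Z_e$ be the net signed length traversed on $e$, and set $\Psi=\sum_e\omega_e|Z_e|$. By Lemma 2 and Fubini's theorem, the segment from $x$ to $x+v$ contributes to $\mathbb E\Psi$ at most

$$\int_0^1\sum_i\big(|\partial_iF(x+tv)|+\varepsilon/d\big)\big(|v_i|+\eta\|v\|_1\big)\,dt\le(1+3\varepsilon)\|v\|_p.$$

Here Hölder's inequality bounds the main term by $\|v\|_p$, and the other terms use $\|v\|_1\le d\|v\|_p$. By Markov's inequality, with probability at least $\varepsilon/2$,

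$$\Psi\le(1+\varepsilon)(1+3\varepsilon)\|z\|\le(1+5\varepsilon)\|z\|.$$

We show that no such $\xi$ is quiet.

*Rounding the flow.* Suppose that such a $\xi$ is quiet. Slide each of the at most $4k$ projected endpoints of $s$ to a nearest vertex. This gives an integer vector $\bar s$ on the vertices, with $F(\bar s)\ge F(s)-4kdw$. Undoing the slides is a flow $B$ with $\sum_e|B_e|\le2k$.

Moving a unit of mass by $t$ along $e=(c,c')$ changes $\tau_c,\tau_{c'},\theta_e$ by $-t,t,t$, respectively. So the flow $D=Z+B$ satisfies

$$\theta_e\equiv D_e\pmod1,\qquad\tau_c=\bar s(c)+(\text{net inflow of }D\text{ at }c).$$

Let $J_e$ be the integer nearest to $D_e$. Quietness gives $|J_e-D_e|<\gamma$, and hence $|J_e|\le|D_e|/(1-\varepsilon)$.

Each vertex has $2d$ edges. The integer $\bar s(c)+(\text{net inflow of }J\text{ at }c)$ therefore has absolute value less than $1/4+2d\gamma<1$, so it is zero. Summation by parts now gives

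$$F(\bar s)\le\sum_e\omega_e|J_e|\le\frac{\Psi+2kw}{1-\varepsilon}\le(1+7\varepsilon)\|z\|+3kw.$$

Thus $\|s\|\le\|z\|+11\varepsilon T+7kdw\le\|z\|+12\varepsilon T$, contrary to the definition of $Y_T$. □

We apply Lemma 1 with $M=dT$ and $\kappa=\varepsilon^3/(2d^2)$. Then $\sigma^2M^2=O(k^2d^{12}\varepsilon^{-6}\log(nd\Delta))$. Summing over the levels, and rescaling $\varepsilon$ in (3), proves the following.

**Theorem 1** *For all $d,k\ge1$, $1\le p\le\infty$ and $0<\varepsilon<1$, there is a proper deterministic protocol with ratio $3+\varepsilon$ that sends one message of $O(k^2d^{17}\varepsilon^{-12}\log^3(nd\Delta))$ bits.*

**Remarks.** Randomness serves only to prove that the colorings exist. Finding them and decoding both use exhaustive search. We have not optimized the exponents.

### 2.5 When Bob May Relocate More Points

Let $d=1$ and $H_y(c)=\sum_{x\le c}y(x)$. For $y$ of sum zero, $\|y\|=\|H_y\|_1$. We improve the ratio by letting Bob reproduce the local averages of $H_{S_A-S_B}$.

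**Encoding.** At level $T$, cover $[\Delta]$ by consecutive blocks of $w=\lceil\varepsilon T/k\rceil$ integers. Let $A_j(y)$ be the mean of $H_y$ on block $j$. Alice additionally sends a color for

$$Y_T'=\{s+z:\ s\text{ is }2k\text{-sparse},\ \|z\|\le4T/\varepsilon,\ \max_j|A_j(s+z)|>\varepsilon^2\}.$$

In Lemma 1, use $f(y)=\sum_j\beta_jA_j(y)\bmod 1$, with independent uniform $\beta_j\in[0,1]$. We may take $\sigma=1/w$, so $\sigma M\le4k/\varepsilon^2$. Since $|\mathbb Ee^{2\pi i\beta_ja}|=|\sin\pi a|/|\pi a|$, we may take $\kappa=\Omega(\varepsilon^4)$. The extra colors fit within the bound of Theorem 1.

**Decoding.** Bob finds $X=S_B+s'+z'$ as before, using all the colors. If $z'=0$, he outputs $S_B+s'$, and (3) gives ratio $2+24\varepsilon$.

Otherwise he takes the level with $T\le\|z'\|<2T$. He sets $a_j=A_j(X-S_B)$, and replaces it by the nearest integer if that integer is within $\varepsilon$. He then builds a function $H$ which, on block $j$, takes only the values $\lfloor a_j\rfloor,\lceil a_j\rceil$ and has mean $a_j$. This is possible because $wa_j$ is an integer.

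Let $X''=S_B+s''+z''$ have the same message, with $s''$ $k$-sparse and $\|z''\|\le2T/\varepsilon$. We claim that

$$\|H-H_{s''}\|_1\le(1+O(\varepsilon))\|z''\|+O(\varepsilon T).\tag{4}$$

The mean $a_j''=A_j(X''-S_B)$ is within $\varepsilon^2$ of the unrounded $a_j$. It follows that, for every integer $t$,

$$|a_j-t|\le(1-\varepsilon)^{-2}|a_j''-t|.$$

Indeed, if the unrounded value is within $\varepsilon$ of $t$, the left side is zero. Otherwise the rounding and the error $\varepsilon^2$ each cost a factor of at most $(1-\varepsilon)^{-1}$.

Move the jumps of $H_{s''}$ to block boundaries. This changes it by at most $2k(w-1)\le2\varepsilon T$ in $\ell_1$, and gives a function $\bar H$ with a constant integer value $t_j$ on block $j$. On each block $H-t_j$ does not change sign, so

$$\|H-\bar H\|_1=\sum_jw|a_j-t_j|\le(1-\varepsilon)^{-2}\sum_jw|a_j''-t_j|\le(1-\varepsilon)^{-2}(\|z''\|+2\varepsilon T).$$

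This proves (4).

If $\mathrm{OPT}\le2T/\varepsilon$, apply (4) to $X''=S_A$ and use $T\le\mathrm{OPT}$. If $\mathrm{OPT}>2T/\varepsilon$, then $\|z'\|<\varepsilon\,\mathrm{OPT}$, and we combine (4) for $X''=X$ with the first inequality of (3). In both cases

$$\|H_{S_B}+H-H_{S_A}\|_1\le(2+O(\varepsilon))\,\mathrm{OPT}.$$

Finally, Bob clips the values of $H_{S_B}+H$ on $\{0,\dots,\Delta-2\}$ to $[0,n]$ and sorts them. Neither step increases the distance to the nondecreasing function $H_{S_A}$. He outputs the $n$-point bag with these prefix counts.

**Theorem 2** *For $d=1$ and $0<\varepsilon<1$, there is a deterministic protocol with ratio $2+\varepsilon$ that sends one message of $O(k^2\varepsilon^{-12}\log^3(n\Delta))$ bits.*

## 3. THE LOWER BOUNDS

Both arguments use the fact that a protocol with finite ratio must output $S_B$ when $S_A=S_B$. Bob must then also output $S_B$ on every input that he cannot distinguish from this one.

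### 3.1 General Protocols

It suffices to treat $d=1$. In higher dimensions we place the inputs on an axis, and projecting Bob's output onto that axis increases neither its error nor the number of relocations.

The idea is that shifting the phase of a sawtooth adds a constant function and subtracts a row of spikes. In terms of prefix counts, the constant is one relocation and the spikes are noise of the same cost. A short deterministic transcript must miss such a shift.

**The instances.** Assume $n\ge4k$ and $\Delta\ge kn$. Set

$$b=\lceil10/\varepsilon\rceil,\qquad K=\lfloor n/(12b^2)\rfloor,\qquad\ell=Kb.$$

We may assume $K\ge12b^4$, since otherwise $\varepsilon^6n=O(1)$. For $1\le j\le\max(k,2)+1$, let $I_j$ be the set of integers in $[2(j-1)\ell,(2j-1)\ell)$, and let $\mathbf 1_j$ be its indicator. Each $\mathbf 1_j$ is the prefix count function of one dipole.

Split $I_1,I_2,I_3$ into $3K$ blocks of length $b$. For $u\in\mathbb Z_b^{3K}$, let $h_u$ equal $(t+u_j)\bmod b$ at position $t$ of block $j$, and zero outside these blocks.

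Let $X_*$ contain $b$ copies of each of $0,\dots,5\ell$ and one copy of each endpoint of the dipoles for $I_j$, $j\ge4$. Pad it to $n$ points. Define $X_u$ and $X_u^-$ by

$$H_{X_u}=H_{X_*}+h_u,\qquad H_{X_u^-}=H_{X_u}-\sum_j\mathbf 1_j.$$

Both are bags, because the jumps of $h_u$ have size at most $b-1$.

For $i\in\{1,2,3\}$, obtain $u^i$ from $u$ by adding 1 to every coordinate whose block lies in $I_i$. Then $h_{u^i}-h_u=\mathbf 1_i-P_i$, where $P_i$ equals $b$ at one position in each block of $I_i$ and is zero elsewhere. In particular,

$$\|P_i\|_1=Kb,\qquad\|\mathbf 1_i-P_i\|_1=2K(b-1).$$

**Lemma 4** *Let $m\le K/(12b^4)$, and color $\mathbb Z_b^{3K}$ with at most $2^m$ colors. There are $v,v_1,v_2,v_3$ of one color and a $u$ such that, for the functions $P_i$ defined by $u$,*

$$\|h_{v_i}-h_v-(\mathbf 1_i-P_i)\|_1\le2K\qquad(i=1,2,3).$$

PROOF. Let $\psi(u)$ be the Hamming distance from $u$ to a largest color class. McDiarmid's inequality [8] states that a function of $N$ independent variables, which changes by at most 1 with each variable, deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2/N}$.

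For uniform $u$ we have $\Pr[\psi=0]\ge2^{-m}$, so $\mathbb E\psi\le\sqrt{3Km}$. Consequently

$$\psi\le\sqrt{3K}(\sqrt m+1)\le K/b^2$$

except with probability $e^{-2}<1/4$. Each of $u,u^1,u^2,u^3$ is uniform, so for some $u$ all four satisfy this bound. Let $v,v_1,v_2,v_3$ be nearest points to them in the class. Changing one coordinate of $u$ changes $h_u$ by at most $b^2$ in $\ell_1$, which gives the claim. □

Consider a protocol using $m\le K/(12b^4)$ bits. Recall that inputs with a common transcript form a rectangle.

**Ratio 2.** Color $u$ by the transcript on $(X_u,X_u)$ and apply Lemma 4. The inputs $(X_{v_1},X_v)$ and $(X_v,X_v)$ have the same transcript, so Bob outputs $X_v$ on both. On the first, his error is at least $2K(b-1)-2K$, while (1) gives $\mathrm{EMD}_k\le Kb+2K$. The ratio is at least $2(b-2)/(b+2)>2-\varepsilon$.

**Ratio 3.** Let $k\ge2$, and let the protocol be proper. Color $u$ by the transcript on $(X_u^-,X_u)$. Bob produces the same output $S_B'$ on the three inputs $(X_{v_i}^-,X_v)$. On input $i$, the function $H_{S_B-S_A}$ is within $2K$ in $\ell_1$ of

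$$t_i=P_i+\sum_{j\ne i}\mathbf 1_j.$$

The sum has $k$ terms, so again $\mathrm{EMD}_k\le Kb+2K$.

The integer function $g=H_{S_B-S_B'}$ has finite support and total variation at most $2k$. Hence either $g\le0$ throughout some $I_j$, or $g\ge1$ throughout some gap between consecutive intervals. Otherwise $g$ would rise and fall $k+1$ times.

Choose distinct $i,i'\in\{1,2,3\}$ such that neither $I_i$ nor $I_{i'}$ is this region. The region contributes at least $Kb$ to both $\|g-t_i\|_1$ and $\|g-t_{i'}\|_1$. On $I_i\cup I_{i'}$, the functions $t_i$ and $t_{i'}$ are at distance $4K(b-1)$, so one of them is at least $2K(b-1)$ from $g$ there. On that input Bob's error is at least

$$Kb+2K(b-1)-2K=K(3b-4).$$

The ratio is at least $(3b-4)/(b+2)>3-\varepsilon$.

**Theorem 3** *Let $k\ge1$, $n\ge4k$, $\Delta\ge kn$ and $0<\varepsilon<1$. In every dimension and every $\ell_p$ norm, a deterministic protocol with ratio $2-\varepsilon$ requires $\Omega(\varepsilon^6n)$ bits, whatever its number of rounds. For $k\ge2$, the same holds for proper protocols with ratio $3-\varepsilon$.*

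### 3.2 Linear Protocols

The hard difference is now a cube with alternating signs, placed in a few random coordinates. A correct sketch must detect it after a little noise is added in all $d$ coordinates. We show that a short linear sketch would yield Lipschitz functions that detect it, and then that no Lipschitz function can.

**The instances.** Fix an $m$-bit linear protocol $\varphi$ with ratio $C\ge1$. Let $h\ge1$ be an integer with $2^{h-1}\le k$, and assume $n,\Delta\ge d^{h+1}$. Put $D=d^{1/p}$. Let $Q$ be the least even integer above $16CD$, so that $Q\le18CD$. Set

$$\Gamma=\frac d{hQ^2},\qquad L=\lceil\Gamma^h\rceil,\qquad\rho=2^hLD.$$

We will prove $m=\Omega((\Gamma^h/d)^{1/4})$, so we may assume $\Gamma\ge1$. Then $h\le d$, $Q^2\le d$ and $L\le2(d/256)^h$. These bounds imply $QL\le\Delta$ and $3\rho\le n$.

For $x\in[Q]^d$ and a set $U$ of coordinates, let $x^U$ be obtained by adding $Q/2$ modulo $Q$ to the coordinates in $U$. For a set $S$ of $h$ coordinates, define

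$$s_{x,S}=\sum_{U\subseteq S}(-1)^{|U|}\delta_{Lx^U}.$$

This vector is $k$-sparse. Its points are at least $LQ/2$ apart, so $\|s_{x,S}\|\ge2^{h-1}LQ/2>4C\rho$.

Let $\mathcal G_0$ be the image under $\varphi$ of the vectors of sum zero. For $g\in\mathcal G_0$, define $N(g)=\min\{\|z\|:\varphi(z)=g\}$. This function is symmetric and subadditive, and $N(0)=0$.

**Lemma 5** *If $s=s_{x,S}$ and $\|z\|\le\rho$, then $N(\varphi(s+z))>\rho$.*

PROOF. Otherwise there is a $y=s+z'$ with $\varphi(y)=0$ and $\|z'\|\le2\rho$. Nonzero dipoles have length at least 1, so the positive part of $y$ has at most $2^{h-1}+2\rho\le n$ points. By padding, $y=S_A-S_B$ for two $n$-point bags. They have the same sketch, so Bob outputs $S_B$. But

$$\|y\|>4C\rho-2\rho\ge2C\rho\ge C\cdot\mathrm{EMD}_k(S_A,S_B).\qquad\square$$

**Lemma 6** *Let $t=m+3$. There is a distribution on the characters of $\mathcal G_0$ with the following properties.*

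1. *Every $\chi$ in its support satisfies $|\chi(g)-1|\le16t^2N(g)/\rho$ for all $g$.*
2. *If $N(g)\ge\rho$, then $\mathbb E|\chi(g)-1|^2\ge1$.*

PROOF. Let $a=4t^2/\rho$, and let $\mu$ be the distribution proportional to $e^{-aN(g)}$. Its normalizing constant is at least 1, so $\mu\{N\ge\rho/(2t)\}\le2^me^{-2t}$. Its $t$-fold convolution $\nu$ therefore satisfies $\nu\{N\ge\rho/2\}\le t2^me^{-2t}$.

Draw $\chi$ with probability proportional to $|\hat\mu(\chi)|^{2t}$, where $\hat\mu(\chi)=\sum_g\mu(g)\chi(g)$. If $N(g)\ge\rho$, then for every $g'$ one of $N(g')$ and $N(g'+g)$ is at least $\rho/2$. Parseval's identity gives

$$\mathbb E\chi(g)=\frac{\sum_{g'}\nu(g')\nu(g'+g)}{\sum_{g'}\nu(g')^2}\le\frac{2t2^me^{-2t}}{2^{-m}}\le\frac18.$$

Hence $\mathbb E|\chi(g)-1|^2\ge7/4$.

The trivial character has weight 1, so the characters with $|\hat\mu(\chi)|<1/2$ have total probability at most $2^m4^{-t}\le1/64$. Replace them by the trivial character. This lowers the expectation by at most $1/16$, which proves the second property.

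For every remaining $\chi$, the bound $\mu(g'+g)\ge e^{-aN(g)}\mu(g')$ gives

$$\tfrac12|\chi(g)-1|\le|\hat\mu(\chi)|\,|\chi(g)-1|\le\|\mu(\cdot+g)-\mu\|_1\le2aN(g).$$

This proves the first property. □

**Lifting a character.** Fix $\chi$ in the support, and consider the map $x\mapsto\chi(\varphi(\delta_x-\delta_0))$ from $V$ to the unit circle. If $\|x-x'\|_\infty\le1$, the angle between the two values is at most

$$\lambda=\frac\pi2\cdot\frac{16t^2D}\rho=\frac{8\pi t^2}{2^hL}.$$

If $\lambda\ge1$, then $t=\Omega(\Gamma^{h/2})$ and we are done. So assume $\lambda<1$.

The angle increments around a unit square of the grid add up to a multiple of $2\pi$ of absolute value less than 4, hence to zero. We can therefore integrate them to a real function $f$ on $V$, with $f(0)=0$ and $\chi(\varphi(y))=e^{if(y)}$ for all $y$ of sum zero. Moreover,

$$|f(x)-f(x')|\le\lambda\qquad\text{whenever }\|x-x'\|_\infty\le1.\tag{5}$$

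Indeed, along a shortest grid path from $x$ to $x'$, the value $f-f(x)$ changes by at most $\lambda$ per step and stays within $\lambda$ of $2\pi\mathbb Z$.

Define $f_0(x)=f(Lx)$ on $[Q]^d$. By (5), $|f_0|\le\lambda QL$.

**The noise.** Consider the walk on the path $[Q]$ that moves to each existing neighbor with probability $1/4$ and otherwise stays put. It is symmetric, and its nontrivial eigenvalues are $\cos^2(\pi j/2Q)\in[0,1-Q^{-2}]$, for $1\le j<Q$. Let $P$ be the transition operator that takes one such step independently in each coordinate.

For each $U\subseteq S$ and each $0\le j<L$, independently draw a step of $P$ from $x^U$, and let $v\in\{-1,0,1\}^d$ be its displacement. Add to $z$ the dipole

$$(-1)^{|U|}\big(\delta_{Lx^U+(j+1)v}-\delta_{Lx^U+jv}\big).$$

There are $2^hL$ dipoles, each of length at most $D$, so $\|z\|\le\rho$. Their expectations telescope in $j$. Together with (5) and independence, this gives

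$$\mathbb E_zf(s_{x,S}+z)=(\nabla_SPf_0)(x),\qquad\mathrm{Var}_zf(s_{x,S}+z)\le2^hL\lambda^2,\tag{6}$$

where $(\nabla_SF)(x)=\sum_{U\subseteq S}(-1)^{|U|}F(x^U)$.

**Lemma 7** *For uniform $x\in[Q]^d$ and a uniform set $S$ of $h$ coordinates, $\mathbb E\big[(\nabla_SPf_0)(x)^2\big]\le\Gamma^{-h}\,\mathbb E\big[f_0(x)^2\big]$.*

PROOF. Take the orthogonal decomposition $f_0=\sum_Wf_W$, where $f_W$ depends only on the coordinates in $W$ and has mean zero in each of them. Both $P$ and $\nabla_S$ preserve each of these subspaces. On the subspace for $W$, the norm of $P$ is at most $e^{-|W|/Q^2}$. The norm of $\nabla_S$ is at most $2^h$, and it is zero unless $S\subseteq W$.

Since $\Pr[S\subseteq W]\le(|W|/d)^h$, the mean square of each component is multiplied, on average, by at most

$$\max_{r\ge0}\ 4^h(r/d)^he^{-2r/Q^2}=\Big(\frac{2hQ^2}{ed}\Big)^h\le\Gamma^{-h}.\qquad\square$$

Now average over $x,S,z$ and an independent $\chi$. Lemmas 5 and 6 give the first inequality below, and (6) with Lemma 7 gives the third:

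$$\begin{aligned}1&\le\mathbb E|\chi(\varphi(s_{x,S}+z))-1|^2\\&\le\mathbb Ef(s_{x,S}+z)^2\\&\le\Gamma^{-h}(\lambda QL)^2+2^hL\lambda^2\\&\le(8\pi t^2)^2\cdot2d\,\Gamma^{-h}.\end{aligned}$$

Since $t=m+3$ and $m\ge1$, this is the bound we wanted.

**Theorem 4** *Let $h\ge1$ be an integer with $2^{h-1}\le k$, and let $n,\Delta\ge d^{h+1}$. Under the $\ell_p$ norm, every deterministic linear protocol with ratio $C\ge1$ requires*

$$\Omega\left(d^{-1/4}\Big(\frac{d^{1-2/p}}{324\,h\,C^2}\Big)^{h/4}\right)\text{ bits.}$$

Taking $h=\lfloor\log_2d\rfloor$ and comparing with Theorem 1 gives the separation.

**Corollary 1** *Fix $2<p\le\infty$, $0<\delta<1/2-1/p$ and $\varepsilon>0$. Let $k=d$ and $n=\Delta=d^{\lfloor\log_2d\rfloor+1}$, with $d\to\infty$. A deterministic linear protocol with ratio $d^{1/2-1/p-\delta}$ requires $n^{\delta/2-o(1)}=d^{\Omega(\log d)}$ bits. A deterministic nonlinear message of $d^{O(1)}$ bits achieves ratio $3+\varepsilon$.*

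**Remarks.** Lemmas 1 and 6 explain the gap. A short linear sketch yields circle-valued functions that change slowly across *every* grid edge, and such functions lift to real ones. A nonlinear message needs slow change only *in mean square*. The functions of Section 2.4 use this freedom to wind around the places where cell walls meet, at the price of one logarithmic factor in Lemma 2.
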